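# Tight Oracle Bounds for Sampling with Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many stochastic gradient queries are needed to sample from an $\alpha$-strongly log-concave, log-smooth density on $\mathbb R^d$ to total variation accuracy $\varepsilon$, when the gradient noise is Gaussian. If the noise covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, the answer is
$$
\frac1\alpha\Big(\sum_{j=1}^d\frac{\lambda_j}{j}+\lambda_1\log\frac1\varepsilon\Big),
$$
up to universal constant factors and an additive term that does not depend on the noise. That term is polynomial in the dimension, the condition number and $\log(1/\varepsilon)$. For isotropic noise the formula is of order $(\sigma^2/\alpha)\log(d/\varepsilon)$, which answers, for Gaussian noise, a question of Chatterji, Bartlett and Long. The dependence on the accuracy comes from complex zeros of the partition function. For the linear tilts of any fixed target in the class, we show that these zeros give the exact exponential rate at which the optimal error decays.

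## 1 Introduction

Many sampling methods see their target $p_f\propto e^{-f}$ only through noisy evaluations of $\nabla f$. The best known is stochastic gradient Langevin dynamics (SGLD) [WT11], which has non-asymptotic guarantees when $f$ is smooth and strongly convex [DK19, DMM19]. In convex optimization, the number of queries that gradient noise forces on every algorithm has long been known up to constants [NY83]. For sampling it has remained unknown, even for additive Gaussian noise.

Chatterji, Bartlett and Long [CBL22] began the study of this question. They used two Gaussian targets and an oracle that adds Gaussian noise of variance $\sigma^2d$ to one coordinate, and obtained a lower bound of order $\sigma^2d/\varepsilon^2$. Their construction takes the curvature $\alpha$ to be at most of order $\varepsilon^2$. At fixed curvature the bound reads $\lambda_1/\alpha$, where $\lambda_1$ is the top eigenvalue of the noise covariance; see the discussion in [CCDR26]. They asked how the optimal accuracy behaves when the parameters vary independently, what role the condition number $\kappa$ plays, and whether isotropic noise makes sampling easier.

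Chen, Chewi, Daskalakis and Rakhlin [CCDR26] have since shown that $\widetilde O((\kappa\sqrt d+v/\alpha)\operatorname{polylog}(1/\varepsilon))$ queries suffice for light-tailed noise of total variance $v$. The lower bounds they record for sub-Gaussian noise are $v/\alpha$, and $\sqrt{v/\alpha}$ times the square root of a logarithm. If only the variance is bounded, then $\Omega(v/(\alpha\varepsilon))$ queries are needed [CCDR26], and this noise term is sharp in fixed dimension [OW26]. These accuracy-dependent bounds use specially designed rare replies, so they do not apply to a Gaussian oracle. Results for exact gradients [CDL+23, Ope26, ZS26] concern a cost that does not scale with the noise.

For Gaussian noise of covariance $\Sigma$, these results leave the cost of noise between $\lambda_1/\alpha$ and $(\operatorname{Tr}\Sigma/\alpha)\operatorname{polylog}(d/\varepsilon)$. They do not decide whether it grows at all with the accuracy, or with the dimension when $\lambda_1$ is fixed.

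### 1.1 Our Contributions

Our main result, Theorem 4, identifies this cost for every $\Sigma$. Up to universal constants it equals
$$
\mathsf N(\Sigma,\varepsilon):=\frac1\alpha\Big(\|\Sigma\|_\omega+\lambda_1\log\frac1\varepsilon\Big),\qquad \|\Sigma\|_\omega:=\sum_{j=1}^d\frac{\lambda_j}{j}.
$$
In operator theory $\|\cdot\|_\omega$ is known as the Macaev norm [GK69]. Let $n^*$ be the minimax number of queries. The following special case compares the oracle of [CBL22] with isotropic noise of the same total variance.

**Corollary 1.** *There is a universal $\varepsilon_0>0$ such that the following holds. Let $\varepsilon\le\varepsilon_0$, $\kappa\ge2$ and $\ell=\log(d\kappa/\varepsilon)$, and suppose that $\sigma^2/\alpha\ge\kappa^7(d+\ell)^3\ell$. Then*
$$
n^*=\Theta\Big(\frac{\sigma^2d}{\alpha}\log\frac1\varepsilon\Big)\ \text{ if }\Sigma=\sigma^2d\,e_1e_1^\top,\qquad
n^*=\Theta\Big(\frac{\sigma^2}{\alpha}\log\frac d\varepsilon\Big)\ \text{ if }\Sigma=\sigma^2I.
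$$
*Both lower bounds hold for every $\sigma$.*

The Gaussian location family cannot give these lower bounds, because it can be sampled exactly once $n\ge\lambda_1/\alpha$. We use two other arguments.

For the accuracy term, we observe that the output law of an algorithm depends on the potential through entire functions of controlled growth. The target law has poles at the complex zeros of its partition function, so the two cannot be very close. For families of linear tilts this argument gives the exact error exponent (Theorem 3). Zeros of partition functions go back to Yang and Lee [YL52]. Analyticity has been used to limit Bernoulli factories [NP05], and the three-lines theorem appears in work on population recovery [PSW17].

For the Macaev term, we hide signs in a chain of blocks of coordinates, so that learning about a block requires having learned about the previous one. This adapts the chain constructions of optimization [CDHS20, ACD+23].

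The upper bounds count the oracle's noise as part of the noise that Langevin dynamics needs anyway, as in [AKW12, CFG14]. We add a step size schedule read off from the spectrum of $\Sigma$, and a rarely used correction that removes the discretization bias.

Section 2 fixes the model, and Section 3 explains the role of complex zeros. Section 4 contains the main theorem, and Section 5 lists open problems. The appendices contain the remaining proofs.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $A_+$ for the positive part of a symmetric matrix, and $\gamma_t$ for the density of $\mathcal N(0,tI)$. The letter $G$ denotes a standard Gaussian variable. Unless stated otherwise, $c,C,C_1,\dots$ are positive universal constants.

## 2 Definitions and Problem Set-up

**Definition 1.** The class $\mathcal F(\alpha,\kappa)$ consists of the $C^2$ functions $f:\mathbb R^d\to\mathbb R$ with $\alpha I\preceq\nabla^2f\preceq\kappa\alpha I$ and $\nabla f(0)=0$.

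We use three standard consequences of these Hessian bounds. The covariance of $p_f$ lies between $I/(\kappa\alpha)$ and $I/\alpha$. Every 1-Lipschitz function is sub-Gaussian under $p_f$ with variance proxy $1/\alpha$. The mean squared distance to the mode is at most $d/\alpha$.

**Definition 2.** In rounds $t=1,\dots,n$, an *$n$-query algorithm* chooses a point $y_t$ and receives $z_t=\nabla f(y_t)+\xi_t$, where the $\xi_t\sim\mathcal N(0,\Sigma)$ are independent. It then outputs a point $y_{n+1}$. Each $y_t$ is a measurable function of the earlier replies and a private random seed. The algorithm knows $\alpha$, $\kappa$ and $\Sigma$.

**Definition 3.** The complexity $n^*=n^*(\alpha,\kappa,\Sigma,\varepsilon)$ is the least $n$ for which some $n$-query algorithm satisfies $\mathrm{TV}(\mathrm{Law}(y_{n+1}),p_f)\le\varepsilon$ for all $f\in\mathcal F(\alpha,\kappa)$.

**Normalization.** Rotating the space makes $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Rescaling shows that $n^*$ depends on $\alpha$ and $\Sigma$ only through $\Sigma/\alpha$, so we may fix $\alpha$ as convenient. For vectors that vanish wherever $\lambda_j=0$, put $\langle u,v\rangle_\Sigma=\sum_{j:\lambda_j>0}u_jv_j/\lambda_j$, with norm $|\cdot|_\Sigma$.

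## 3 A Characterization in Terms of Complex Zeros

All our lower bounds rest on the following consequences of the Gaussian likelihood ratio.

**Proposition 2.** *Fix an algorithm. For $a\in\mathbb R$, let $\mathbb P_a$ be the law of its path when the reply in round $t$ is $m_t(y_t)+a\Delta_t(y_t)+\xi_t$. Suppose that each $\Delta_t$ vanishes in the noiseless coordinates and that $\sum_t\sup_y|\Delta_t(y)|_\Sigma^2\le V$. Then:*

1. *$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac12\sum_t\mathbb E_0|\Delta_t(y_t)|^2_\Sigma$.*
2. *$\mathbb P_1(E)\le(e^V\,\mathbb P_0(E))^{1/2}$ for every event $E$.*
3. *For bounded measurable $\psi:\mathbb R^d\to\mathbb C$, the map $a\mapsto\mathbb E_a\psi(y_{n+1})$ extends to an entire function $u$ with $|u(\zeta)|\le\|\psi\|_\infty e^{V(\operatorname{Im}\zeta)^2/2}$.*

To see what the third part implies, fix a known $f_0\in\mathcal F(\alpha,\kappa)$ and a positive definite $\Sigma$. Consider the tilts
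$$
p_\theta(x)\propto\exp(-f_0(x)+\langle\theta,x\rangle),\qquad\theta\in\mathbb R^d.
$$
Let $\delta_n$ be the minimax total variation error of $n$-query algorithms over this family. Whatever the queries, the vectors $\nabla f_0(y_t)-z_t$ are independent with law $\mathcal N(\theta,\Sigma)$. Hence $\delta_n$ is the Le Cam deficiency [LC64] of $\{\mathcal N(\theta,\Sigma/n)\}$ relative to $\{p_\theta\}$. The connection between sampling and deficiency is due to [CBL22].

The characteristic function of $p_\theta$ is $\hat p_\theta(y)=Z(\theta+iy)/Z(\theta)$, where $Z$ is the partition function. Define
$$
r_*:=\inf\Big\{r>0:\ \inf_{\theta\in\mathbb R^d,\ |y|_\Sigma\le r}|\hat p_\theta(y)|=0\Big\}.
$$
This is the distance from the real space to the zeros of $Z$, counting zeros that are only approached as $|\theta|\to\infty$.

**Theorem 3.** *If $f_0$ is quadratic, then $\delta_n=0$ for all large $n$. Otherwise $0<r_*<\infty$ and*
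$$
\lim_{n\to\infty}\frac1n\log\frac1{\delta_n}=2r_*^2 .
$$

Thus Gaussian targets are the only ones whose tilts can all be sampled exactly with a fixed budget.

As an example, take $f_0(x)=x^2/2-\log\cosh(x/\sqrt2)$, which has condition number $2$, and noise variance $\sigma^2$. Then $Z(\zeta)\propto e^{\zeta^2/2}\cosh(\zeta/\sqrt2)$ and $|\hat p_\theta(y)|\ge e^{-y^2/2}|\cos(y/\sqrt2)|$, with equality at $\theta=0$. The theorem gives $\delta_n=\exp(-(\pi^2+o(1))\,n/\sigma^2)$.

Both results of this section are proved in Appendix A.

## 4 Tight Bounds for Stochastic First Order Methods

**Theorem 4.** *There are universal constants $c,C,\varepsilon_0>0$ such that for all $d\ge1$, $\alpha>0$, $\kappa\ge2$, $\Sigma\succeq0$ and $0<\varepsilon\le\varepsilon_0$,*
$$
c\,\mathsf N(\Sigma,\varepsilon)\ \le\ n^*\ \le\ C\,\mathsf N(\Sigma,\varepsilon)+C\kappa^7(d+\ell)^3\ell,\qquad\ell=\log\frac{d\kappa}\varepsilon .
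$$

The lower bound uses only even potentials of condition number $2$, so it holds when the mean and the mode are both known. It also holds for any class of oracles that contains this Gaussian one. The upper bound shows that the condition number does not affect the cost of noise, even logarithmically.

**Proof of Corollary 1 and its consequences.** The two covariances have Macaev norms $\sigma^2d$ and $\sigma^2\sum_{j\le d}1/j$. The assumption on $\sigma$ absorbs the additive term, which proves the corollary.

Since $\|\Sigma\|_\omega\le\operatorname{Tr}\Sigma$, the oracle of [CBL22] maximizes $\mathsf N$ among Gaussian oracles of a given total variance. Other spectra give other growth rates. For example, $\lambda_j=\sigma^2/\log(j+1)$ has a noise cost of order $(\sigma^2/\alpha)\log\log d$ at constant accuracy.

**Which algorithms attain the bound?** The Macaev norm is within a constant factor of $\sum_{r\ge0}\lambda_{2^r}$. Langevin dynamics shrinks errors by a constant factor per unit of time. When $r$ units remain, it can therefore tolerate excess noise in the $2^r$ noisiest directions. Keeping the other directions at the correct temperature takes about $\lambda_{2^r}$ queries per unit of time. Lemma 7 turns this into an SGLD schedule, and Lemma 6 shows that no algorithm can save more than a constant factor.

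### Proof Details for Theorem 4

We use four lemmas. The first two are proved in Appendix B. They concern even potentials in $\mathcal F(2/3,2)$, whose Hessians lie between $\frac23I$ and $\frac43I$.

**Lemma 5.** *If $\lambda_1>0$, every $n$-query algorithm has error at least $ce^{-Cn/\lambda_1}$ on some such potential.*

**Lemma 6.** *If $n+1\le c\|\Sigma\|_\omega-C\lambda_1$, every $n$-query algorithm has error at least $1/2$ on some such potential.*

The other two are proved in Appendix C. They assume $\alpha=1$, $\kappa\ge2$ and $\varepsilon\le1/2$.

**Lemma 7.** *SGLD with a suitable schedule reaches error $\varepsilon$ with at most $C\,\mathsf N(\Sigma,\varepsilon)+Cd\kappa^2\varepsilon^{-2}\ell$ queries.*

**Lemma 8.** *A velocity jump process reaches error $\varepsilon$ with at most $C\lambda_1\ell+C\kappa^7(d+\ell)^3\ell$ queries.*

*Proof of Theorem 4.* For the lower bound, take $\alpha=2/3$. We may assume $\lambda_1>0$. If $\varepsilon_0$ is small enough, Lemma 5 gives both $n^*\ge1$ and $n^*\ge c\lambda_1\log(1/\varepsilon)$. Lemma 6 then gives
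$$
c\|\Sigma\|_\omega\le n^*+1+C\lambda_1\le Cn^*.
$$

For the upper bound, take $\alpha=1$. If $\varepsilon\ge1/(d\kappa)$, use Lemma 7, whose additive term is then at most $Cd^3\kappa^4\ell$. Otherwise $\ell\le2\log(1/\varepsilon)$, and Lemma 8 gives the claim. ∎

## 5 Discussion and Open Problems

Theorem 4 is tight once the noise term dominates. We have not optimized the additive term. The natural goal is to replace it by the complexity of sampling with exact gradients.

The budget here is fixed in advance, as in [CBL22]. By truncation, the lower bound also applies to algorithms that exceed their budget with probability at most $\varepsilon$. By Markov's inequality, Lemma 6 extends to the expected number of queries, with error $1/4$ in place of $1/2$. We make no such claim for the term $\lambda_1\log(1/\varepsilon)$. Is there an exact sampler whose expected noise cost is $O(\|\Sigma\|_\omega/\alpha)$?

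Our upper bounds require Gaussian noise of known covariance, and other noise laws can be much more expensive [CCDR26, OW26]. Finally, it would be interesting to extend the exact exponent of Theorem 3 to the whole class $\mathcal F(\alpha,\kappa)$, where the choice of query points matters.

## Appendix A: Proofs for Section 3

### A.1 Proof of Proposition 2

Put $S=\sum_t\langle\Delta_t(y_t),z_t-m_t(y_t)\rangle_\Sigma$ and $W=\sum_t|\Delta_t(y_t)|_\Sigma^2\le V$. Let $L(\zeta)=\exp(\zeta S-\zeta^2W/2)$. The algorithm's own choices cancel in the likelihood ratio, so $d\mathbb P_a/d\mathbb P_0=L(a)$ for real $a$.

Part 1 follows from $\mathbb E_0S=0$. Part 2 follows from Cauchy–Schwarz and $L(1)^2=L(2)e^W$. For part 3, set $u(\zeta)=\mathbb E_0[\psi(y_{n+1})L(\zeta)]$ and note that
$$
|L(\zeta)|=L(\operatorname{Re}\zeta)\,e^{W(\operatorname{Im}\zeta)^2/2}.
$$
This gives the bound on $u$. By the theorems of Fubini and Morera it also shows that $u$ is entire. ∎

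### A.2 Proof of Theorem 3

A linear change of variables reduces to $\Sigma=I$, with new values of $\alpha$ and $\kappa$. Let $m_\theta$ be the mean of $p_\theta$. Let $Y\sim\mathcal N(\theta,I/n)$ be the average of the vectors $\nabla f_0(y_t)-z_t$.

If $f_0$ is quadratic with Hessian $H\succeq I/n$, add independent noise to $Y$ to obtain $\mathcal N(\theta,H)$ and multiply by $H^{-1}$. This is an exact sample.

Otherwise some one-dimensional marginal of $p_0$ is not Gaussian. Its Laplace transform is entire of order at most two, so it has a zero by Hadamard's factorization theorem. Hence $r_*<\infty$. Also $r_*>0$, because $|\hat p_\theta(y)|\ge1-|y|^2/(2\alpha)$.

**Lower bound on $\delta_n$.** Fix $r>r_*$ and an algorithm with worst-case error $\delta$. Choose $\theta$ and $y$ with $\rho:=|y|\le r$ and $|\hat p_\theta(y)|\le\frac12e^{-nr^2/2}$. Put $U(x)=\langle y/\rho,x-m_\theta\rangle$ and $M(\zeta)=\mathbb E_{p_\theta}e^{\zeta U}$, so that $|M(\zeta)|\le e^{(\operatorname{Re}\zeta)^2/(2\alpha)}$.

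Apply Proposition 2(3) along the line $\theta+ay/\rho$, with $\psi=e^{-i\rho U}$ and $V=n$. The mean of $\psi$ under the target is $M(a-i\rho)/M(a)$. The entire function
$$
F(\zeta)=e^{-\zeta^2/(2\alpha)}\big(M(\zeta)u(\zeta)-M(\zeta-i\rho)\big)
$$
is bounded on the strip $0\le\operatorname{Im}\zeta\le2\rho$. Its modulus is at most $2\delta$ on the lower edge and at most $2e^{2r^2(n+1/\alpha)}$ on the upper edge. Moreover $|F(i\rho)|\ge1/2$, since $|M(i\rho)u(i\rho)|\le1/2$ and $M(0)=1$. The three-lines theorem gives
$$
\delta\ge\tfrac1{16}e^{-2r^2(n+1/\alpha)}.
$$
Now let $r\downarrow r_*$.

**Upper bound on $\delta_n$.** We invert the Gaussian smoothing with a signed kernel and then keep its positive part. This strategy is also used in [LBP25]. In this part of the proof, constants may depend on everything except $n$, $\theta$ and $x$.

Fix $r<r_*$ and let $Z_\theta(w)=\mathbb E_{p_\theta}e^{\langle w,x-m_\theta\rangle}$. The covariance lower bound gives $Z_\theta(w)\ge e^{|w|^2/(2\kappa\alpha)}$. For $|y|\le r$ we therefore have
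$$
|Z_\theta(w+iy)|=Z_\theta(w)\,|\hat p_{\theta+w}(y)|\ge ce^{|w|^2/(2\kappa\alpha)}.
$$
Shifting the contour in the Fourier transform of $1/Z_\theta$ shows that
$$
1/Z_\theta(w)=\int A_\theta(\omega)e^{i\omega\cdot w}d\omega,\qquad|A_\theta(\omega)|\le Ce^{-r|\omega|},\qquad\int A_\theta=1 .
$$

Choose a small $s\in(0,1)$ and $\rho\in[r,2r(1-\sqrt s))$. For $\zeta\in\mathbb C^d$ define
$$
\chi(\zeta)=\int_{|\eta|\le\rho n}\gamma_{sn}(\zeta-\eta)\,d\eta,\qquad K(\zeta)=e^{\zeta\cdot\zeta/(2n)}\chi(\zeta).
$$
For real $\omega$ and $v$,
$$
|\chi(\omega-iv)|\le e^{|v|^2/(2sn)}\chi(\omega),\qquad|1-\chi(\omega-iv)|\le e^{|v|^2/(2sn)}(1-\chi(\omega)).\tag{1}
$$
Also $\chi(\omega)\le\exp(-(|\omega|-\rho n)_+^2/(2sn))$. Splitting at $|\omega|=\rho n/(1-\sqrt s)$ gives
$$
K(\omega)\le e^{r'|\omega|},\qquad r':=\frac{\rho}{2(1-\sqrt s)}<r.\tag{2}
$$

Since $s<1$, the function $K$ is an integral of Gaussian functions over a bounded set of centres. Hence $K(\zeta)=\int k(w)e^{i\zeta\cdot w}dw$ for a real function $k$ with Gaussian decay. Define the signed density $q_\theta=\int k(w)p_{\theta+w}\,dw$, whose total mass is $\chi(0)$. With $v=x-m_\theta$ we have $p_{\theta+w}(x)=p_\theta(x)e^{\langle w,v\rangle}/Z_\theta(w)$, and so
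$$
q_\theta(x)=p_\theta(x)\int A_\theta(\omega)K(\omega-iv)\,d\omega,\qquad
\mathbb E\,q_Y(x)=p_\theta(x)\int A_\theta(\omega)\chi(\omega-iv)\,d\omega .
$$

*Bias.* We have $\mathbb E e^{-r|\eta+\sqrt{sn}G|}\le e^{-r|\eta|+r^2sn/2}$. Together with (1), this shows that for large $n$,
$$
\|\mathbb Eq_Y-p_\theta\|_1\le C\int e^{-r|\omega|}(1-\chi(\omega))\,d\omega\le Cn^de^{-r\rho n+r^2sn/2}.
$$

*Positivity.* Fix $B>0$ and write
$$
e^{|v|^2/(2n)}\frac{q_\theta(x)}{p_\theta(x)}-1=\int A_\theta(\omega)\Big[e^{|\omega|^2/(2n)-i\langle\omega,v\rangle/n}\chi(\omega-iv)-1\Big]d\omega .
$$
For each $\omega$, the bracket tends to zero uniformly over $|v|\le B\sqrt n$. By (1) and (2), its modulus there is at most $1+e^{B^2/(2s)+r'|\omega|}$. Dominated convergence shows that for large $n$, $q_\theta(x)>0$ for all $\theta$ and all $|v|\le B\sqrt n$.

For every $x$, the same estimates give $|q_\theta(x)|\le Cp_\theta(x)e^{|v|^2/(2sn)}$. The negative part of $q_\theta$ thus has mass at most $Ce^{-\alpha B^2n/8}$. We also have $1-\chi(0)\le Ce^{-\rho^2n/(4s)}$. For large $B$ and small $s$, both quantities are at most $Ce^{-2r^2n}$.

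The algorithm samples from the normalized positive part of $q_Y$. The estimates above give
$$
\liminf_n \frac1n\log\frac1{\delta_n}\ge r\rho-\frac{r^2s}2.
$$
Let $s\to0$, $\rho\to2r$ and $r\to r_*$. ∎

## Appendix B: Additional Proof Details for the Lower Bound

### B.1 Proof of Lemma 5

Consider the even potentials $f_a(x)=|x|^2/2-a\cos x_1$ for $|a|\le1/3$. They belong to $\mathcal F(2/3,2)$. Let $\delta$ be the algorithm's largest error on them.

The entire function $Z(\zeta)=\mathbb Ee^{\zeta\cos G}$ satisfies $|Z(\zeta)|\le e^{|\zeta|}$. If it had no zeros, Hadamard's theorem would make $\log Z$ affine, contradicting $\operatorname{Var}(\cos G)>0$. Fix a zero $\zeta_0$, which is necessarily not real.

Take $\psi(x)=e^{-\zeta_0\cos x_1}$. Its mean under $p_{f_a}$ is $Z(a-\zeta_0)/Z(a)$. Proposition 2(3) applies with $\Delta_t(x)=\sin(x_1)e_1$ and $V=n/\lambda_1$. The entire function
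$$
F(\zeta)=Z(\zeta)u(\zeta)-Z(\zeta-\zeta_0)
$$
satisfies $F(\zeta_0)=-1$, and $|F|\le C\delta$ on $[-1/3,1/3]$.

Write $\zeta_0=\frac13\cos w_0$ with $\operatorname{Im}w_0>0$. On the strip $0\le\operatorname{Im}w\le2\operatorname{Im}w_0$, the function $F(\frac13\cos w)$ is bounded by $Ce^{Cn/\lambda_1}$. On the real axis it is bounded by $C\delta$. The three-lines theorem at $w_0$ gives $1\le C\delta e^{Cn/\lambda_1}$. ∎

### B.2 Proof of Lemma 6

Let $\phi(t)=\cos t-e^{-1/2}$, so that $\mathbb E\phi(G)=0$. For either sign, $\pm\phi$ has positive mean under the density proportional to $e^{-t^2/2\pm\phi(t)/6}$. Choose $b\in(0,1)$ so that both means are at least $3b$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,b]$ and $1$ on $[2b,\infty)$. Finally, let $K$ be a large integer constant, chosen after $b$ and $\chi$.

**Blocks.** For each $r\ge1$ with $2K^r\le d$, form the block of coordinates $(K^r,2K^r]$ and call $\lambda_{2K^r}$ its level. Every coordinate in a block has noise variance at least the level. If $M$ is the sum of the levels, then
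$$
\|\Sigma\|_\omega\le(1+\log2K)\lambda_1+M\log K.\tag{3}
$$
We may assume $M>0$, since otherwise the lemma is vacuous for suitable constants.

Discard every block whose level is less than $M$ divided by its size. The discarded levels sum to at most $M/2$. List the remaining blocks as $I_1,\dots,I_m$ in decreasing order of size, with sizes $D_s$ and levels $\mu_s$. Then
$$
D_m\ge K,\qquad D_{s+1}\le D_s/K,\qquad\mu_1\le\dots\le\mu_m,\qquad\mu_s\ge M/D_s,\qquad\sum_s\mu_s\ge M/2 .
$$

**Potentials.** For $\theta\in\{\pm1\}^d$ define
$$
A_s(x)=\frac1{D_s}\sum_{i\in I_s}\theta_i\phi(x_i),\qquad g_s=\tfrac16\,\chi(A_{s-1})\,D_sA_s,\qquad f_\theta(x)=\frac{|x|^2}2-\sum_{s=1}^mg_s(x),
$$
where $\chi(A_0)$ means $1$. These potentials are even. We have $|A_s|\le2$, $|\nabla A_s|\le D_s^{-1/2}$ and $\|\nabla^2A_s\|_{\rm op}\le D_s^{-1}$.

The Hessian of $g_s$ is $\frac16\chi(A_{s-1})D_s\nabla^2A_s$ plus a remainder of norm $O(K^{-1/2})$ supported on $I_{s-1}\cup I_s$. The main terms have disjoint supports, so their sum has norm at most $1/6$. Remainders whose indices have the same parity also have disjoint supports. Hence $f_\theta\in\mathcal F(2/3,2)$ for large $K$.

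Similarly $|\nabla g_s|^2\le D_s$. With $\mu_0:=\mu_1$, this gives
$$
|\nabla g_s|_\Sigma^2\le D_s/\mu_{s-1},\qquad\text{and for }s\ge2,\quad\nabla g_s(x)=0\text{ unless }A_{s-1}(x)>b.\tag{4}
$$

**The target has $A_m>b$.** Let $p^\circ$ be the product law obtained by replacing $\chi$ with $1$. Hoeffding's inequality gives $p^\circ(A_s<2b)\le e^{-b^2D_s/2}$.

The unnormalized densities of $p_{f_\theta}$ and $p^\circ$ agree where all $A_s\ge2b$. Where $s$ is the first index with $A_s<2b$, their ratio is at most $\exp(\frac13\sum_{r>s}D_r)\le e^{D_s/K}$. For large $K$ and every $\theta$, it follows that
$$
p_{f_\theta}(A_m\le b)\le\frac{\sum_se^{D_s/K-b^2D_s/2}}{1-\sum_se^{-b^2D_s/2}}\le\frac18.\tag{5}
$$

**A delayed oracle.** When the noise is large, the budget may allow an algorithm to try every sign pattern in a block. So we bound the expected number of premature queries with $A_s>b$, and not the time of the first one.

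Let $t_0=0$ and $t_s=t_{s-1}+b^2\mu_{s-1}/16$. Then
$$
\frac{b^2}{16}\Big(\frac M2-\lambda_1\Big)\le t_m\le M.
$$
By (3), the hypothesis of the lemma with suitable constants implies $n+1\le t_m$.

Draw $\theta$ uniformly, and let $\mathbb P$ be the joint law of $\theta$ and the path. Let $\mathbb Q$ be the joint law for a delayed oracle, which includes $g_s$ in round $t$ only if $t>t_{s-1}$. We claim that
$$
\mathbb Q(A_s(y_t)>b)\le e^{-b^2D_s/32}\qquad\text{for }t\le\min(t_s,n+1).\tag{6}
$$

The point $y_t$ depends only on rounds up to $t_s-1$. In these rounds the terms $g_{s+1},\dots,g_m$ are absent. The term $g_s$ is present in at most $t_s-t_{s-1}$ of them. If we delete $g_s$ as well, then $y_t$ becomes independent of $(\theta_i)_{i\in I_s}$, and Hoeffding's inequality bounds the probability of $A_s(y_t)>b$ by $e^{-b^2D_s/8}$.

Now restore $g_s$ using Proposition 2(2) for each $\theta$. By (4) we may take $V=b^2D_s/16$. Averaging over $\theta$ with Jensen's inequality proves (6).

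**Removing the delay.** Each coordinate appears in at most two of the $g_s$. By Proposition 2(1), (4) and (6),
$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_{s=2}^mt_{s-1}\frac{D_s}{\mu_{s-1}}e^{-b^2D_{s-1}/32}\le\sum_sD_s^2e^{-b^2D_s/32}\le\frac1{32}
$$
for large $K$. The second step uses $t_{s-1}\le M\le\mu_{s-1}D_{s-1}$.

Pinsker's inequality and (6) now give $\mathbb P(A_m(y_{n+1})>b)\le1/4$. The same bound holds for some fixed $\theta$. Comparing with (5) proves the lemma. ∎

## Appendix C: Additional Proof Details for the Upper Bound

### C.1 Proof of Lemma 7

**The algorithm.** A step of size $h$ queries the current point $x$, receives $z$, and sets
$$
x\leftarrow x-hz+w,\qquad w\sim\mathcal N\big(0,(2hI-h^2\Sigma)_+\big).
$$
A *stage of length $N$* consists of $N$ steps of size $1/N$. Set $\lambda_j=0$ for $j>d$, and put
$$
N_*=\lceil32d\kappa^2/\varepsilon^2\rceil,\quad N_r=N_*+\lceil\lambda_{2^r}+2^{-r}\lambda_1\rceil,\quad R=\lceil\log(d\kappa)\rceil,\quad L=\lceil\log(4/\varepsilon^2)\rceil .
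$$
Start from $\mathcal N(0,I/\kappa)$. Run stages of lengths $N_R,N_{R-1},\dots,N_0$, followed by $L+1$ more stages of length $N_0$. Since $\sum_r\lambda_{2^r}\le2\|\Sigma\|_\omega$, the number of queries is as claimed.

**Comparison with exact gradients.** In law, one step is
$$
x\leftarrow x-h\nabla f(x)+\sqrt{2h}\,G+e,\qquad e\sim\mathcal N\big(0,(h^2\Sigma-2hI)_+\big),
$$
with $G$ and $e$ independent. Call this chain $X$. Let $Y$ use the same start and the same variables $G$, but omit $e$.

The map $x\mapsto x-h\nabla f(x)$ is $(1-h)$-Lipschitz. A step therefore multiplies $\mathbb E|X-Y|^2$ by at most $(1-h)^2$ and adds $\mathbb E|e|^2$.

In the stage of length $N_r$, only coordinates $j<2^r$ contribute to $e$. The total added in that stage is at most $2^r\lambda_1/N_r\le4^r$. After the first $R+1$ stages,
$$
\mathbb E|X-Y|^2\le\sum_{r\ge0}4^re^{-2r}\le3.
$$
From then on $e=0$, so $L$ more stages reduce the bound to $3e^{-2L}$.

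For the last stage we use a shifting argument as in [FMTT18]. Condition on the starting points $x$ and $y$. At each step, shift the mean of the first chain toward that of the second by $|x-y|/N_0$, or by less if that suffices to meet it. The chains have met by the end of the stage. The shifts have total relative entropy at most $|x-y|^2/4$. By Pinsker's inequality, the final laws of $X$ and $Y$ are within $e^{-L}\le\varepsilon/2$ in total variation.

**Convergence of $Y$.** We use [VW19, Lemma 3]. If the target has a $\kappa$-smooth potential and satisfies a log-Sobolev inequality with constant $1$, then an exact-gradient Langevin step of size $h\le1/(4\kappa^2)$ satisfies
$$
\mathrm{KL}_{\rm new}\le e^{-h}\,\mathrm{KL}_{\rm old}+6h^2d\kappa^2,
$$
where KL denotes relative entropy with respect to the target. Strong convexity supplies the log-Sobolev inequality.

The initial density is at most $\kappa^{d/2}p_f$, all steps satisfy $h\le1/N_*$, and $1-e^{-h}\ge3h/4$. The final relative entropy is therefore at most
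$$
d\kappa e^{-R-L}+8d\kappa^2/N_*\le\varepsilon^2/2.
$$
Pinsker's inequality finishes the proof. ∎

### C.2 Proof of Lemma 8

We use a velocity jump process with thinning, in the tradition of [BVD18, BFR19, MRZ23]. Frequent small kicks imitate kinetic Langevin dynamics. Their failure to preserve the target is of second order, and rare velocity refreshments cancel it.

Choose sufficiently large constants $C_1,\dots,C_4$, in that order, and put
$$
\Gamma=2\sqrt\kappa,\qquad R_0=C_1\sqrt{d+\ell},\qquad R=3\kappa R_0,
$$
$$
\Lambda=\frac{\lambda_1}\Gamma+C_3R^6,\qquad s=\frac{C_2R^4}\Lambda\le1,\qquad T=C_4\Gamma\ell .
$$
Call a quantity *negligible* if it can be made smaller than any fixed power of $\varepsilon/(d\kappa)$ by increasing $C_1$.

**The algorithm.** Start from $x=0$ and $v\sim\mathcal N(0,I)$. Follow $\dot x=v$ until time $T$, with two kinds of events driven by independent Poisson clocks.

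*Kicks* occur at rate $\Lambda$. Query $x$, receive $z$, and set
$$
v\leftarrow\Big(1-\frac\Gamma\Lambda\Big)v-\frac z\Lambda+\xi',\qquad \xi'\sim\mathcal N\Big(0,\big(1-(1-\Gamma/\Lambda)^2\big)I-\frac\Sigma{\Lambda^2}\Big).
$$
This covariance is positive semidefinite because $\Gamma\le\Lambda$ and $\lambda_1\le\Gamma\Lambda$.

*Checks* occur at rate $2s$. Average $\lfloor\lambda_1\rfloor+1$ replies at $x$, and add noise to obtain $\hat g\sim\mathcal N(\nabla f(x),I)$. With $\hat b=\hat g/\Lambda$, compute
$$
\hat\Psi=\Lambda\Big(\frac{\gamma_{1-\Lambda^{-2}}(v+\hat b)}{\gamma_1(v)}-1+\langle v,\hat b\rangle\Big).
$$
With probability $(s+\hat\Psi)/(2s)$, clipped to $[0,1]$, replace $v$ by a fresh standard Gaussian. Let $\tilde r(x,v)\in[0,2s]$ be the resulting refreshment rate.

The output is $x_T+\tau G$, where $\tau=\varepsilon/(2\sqrt{d\kappa})$.

**Step 1: an ideal stationary process.** Put $b=\nabla f(x)/\Lambda$ and $w=-\langle v,b\rangle-|b|^2/2$, so that $\gamma_1(v+b)=e^w\gamma_1(v)$. Gaussian convolution gives
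$$
\Psi:=\mathbb E\hat\Psi=\Lambda(e^w-1+\langle v,b\rangle)=\Lambda(e^w-1-w)-\frac{|\nabla f(x)|^2}{2\Lambda}.\tag{7}
$$
The ideal process has the same motion and kicks as the algorithm. It refreshes at rate
$$
r=\Psi+\bar r(x),\qquad \bar r=\max\big(s,\ |\nabla f|^2/(2\Lambda)\big).
$$
By (7), $r\ge0$ and $\int r(x,v)\gamma_1(v)\,dv=\bar r(x)$.

Let $\Pi(x,v)=p_f(x)\gamma_1(v)$. A kick sends $\mathcal N(0,I)$ to $\mathcal N(-b,I)$. The density of the flux arriving by jumps is therefore $J\Pi=(\Lambda e^w+\bar r)\Pi$, and
$$
J\Pi-(\Lambda+r)\Pi=-\langle v,\nabla f\rangle\Pi=\langle v,\nabla_x\Pi\rangle .
$$
Let $S_t$ be free motion killed at rate $\Lambda+r$. Integrating the last identity along lines gives $\Pi=S_t\Pi+\int_0^tS_uJ\Pi\,du$.

Iterating this equation shows that the process started from $\Pi$, and killed at explosion, has law at most $\Pi$ at every time. Its expected number of jumps by time $t$ is then at most $t\int(\Lambda+r)\,d\Pi<\infty$. So it does not explode, and it is stationary.

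**Step 2: the two refreshment rates are close.** Let $\mathcal G_k=\{|x|+|v|\le kR_0\}$ for $k=1,2$. On the convex set $\mathcal G_2$ we have $|w|\le2R^2/\Lambda$ and $|\nabla w|\le C\kappa R/\Lambda$. By (7), on this set $r=s+\Psi$ takes values in $[0,2s]$ and is $Cs$-Lipschitz.

Let $\hat w$ be the logarithm of the density ratio in $\hat\Psi$. Then
$$
\hat w+\langle v,\hat b\rangle=-\frac{|\hat b|^2}2-\frac{|v+\hat b|^2}{2(\Lambda^2-1)}-\frac d2\log(1-\Lambda^{-2}).
$$
For $|v|\le R$, the right side has modulus at most $C(R+|\hat g|)^2/\Lambda^2$, and $\hat w\le1+|\hat g|/R$. Using $0\le e^y-1-y\le y^2(1+e^y)/2$, we obtain
$$
|\hat\Psi|\le C\Lambda^{-1}(R+|\hat g|)^4e^{|\hat g|/R}\le s\,e^{2|\hat g|/R-2}.
$$
On $\mathcal G_2$, clipping thus requires $|\hat g-\nabla f(x)|>R_0$. By Cauchy–Schwarz and the Gaussian tail bound, $\eta_1:=\sup_{\mathcal G_2}|\tilde r-r|$ is negligible.

The quantity
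$$
\eta_2:=\int_{\mathcal G_1^c}(|v|+\sqrt d)(r+2s)\,d\Pi
$$
is also negligible. Indeed, (7) and $\Lambda\ge\kappa^2$ give $r\le s+(|x|+|v|)^4(1+e^w)$. Under the probability measure $e^w\Pi$, we have $x\sim p_f$ and $v\sim\mathcal N(-b,I)$, with $|b|\le|x|$. So under both $\Pi$ and $e^w\Pi$, the event $|x|+|v|>t$ has probability at most $e^{-ct^2}$ for $t\ge C\sqrt d$.

**Step 3: contraction.** Couple the algorithm $(x,v)$ with the stationary ideal process $(x^*,v^*)$. Give them the same initial velocity, the same kick times and the same total Gaussian noise in each kick. At rate $\min(\tilde r(x,v),r(x^*,v^*))$, refresh both to a common velocity. The remaining refreshments affect only one process.

As in [CCBJ18], measure their distance by
$$
D=(|u|^2+|u'|^2)^{1/2},\qquad u=x-x^*,\qquad u'=u+\tfrac2\Gamma(v-v^*).
$$
Write $\nabla f(x)-\nabla f(x^*)=Hu$ with $I\preceq H\preceq\kappa I$. Between jumps, both $u$ and $u'$ move with velocity $\frac\Gamma2(u'-u)$. A kick changes $u'$ by $-(\Gamma(u'-u)+2Hu/\Gamma)/\Lambda$, a vector of length at most $2\Gamma D/\Lambda$.

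The first-order contribution of motion and kicks to the drift of $D^2/2$ is
$$
-\frac\Gamma2\Big(|u'-u|^2+\frac1\kappa\langle u',Hu\rangle\Big)\le-\frac{D^2}\Gamma .
$$
To check the inequality, diagonalize $H$ and use $(a-a')^2+\mu aa'\ge\frac\mu2(a^2+a'^2)$ for $\mu\in[0,1]$. Including the second-order term of a kick, motion and kicks give $D$ a drift of at most $-D/\Gamma+2\Gamma^2D/\Lambda$.

By the triangle inequality, refreshments contribute a drift of at most
$$
2sD+(|v^*|+\sqrt d)\,|\tilde r(x,v)-r(x^*,v^*)| .
$$
Note that $|x-x^*|+|v-v^*|\le2\Gamma D$. There are three cases.

- If $(x^*,v^*)\in\mathcal G_1$ and $(x,v)\in\mathcal G_2$, Step 2 bounds the difference of the rates by $\eta_1+Cs\Gamma D$.
- If $(x^*,v^*)\in\mathcal G_1$ and $(x,v)\notin\mathcal G_2$, then $2\Gamma D\ge R_0\ge1$. The same bound holds because both rates lie in $[0,2s]$.
- If $(x^*,v^*)\notin\mathcal G_1$, bound the difference by $r(x^*,v^*)+2s$. By stationarity, the second term of the drift then contributes at most $\eta_2$ in expectation.

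Since $\Lambda\ge C_3R^6$, the positive terms proportional to $D$ total at most $D/(2\Gamma)$. Dynkin's formula for $e^{t/(2\Gamma)}D_t$, with localization and Fatou's lemma, gives
$$
\mathbb E|x_T-x_T^*|\le\mathbb ED_T\le\sqrt{2d}\,e^{-T/(2\Gamma)}+2\Gamma(2R_0\eta_1+\eta_2)\le\frac{\varepsilon^2}{4\sqrt{d\kappa}} .
$$

**Step 4: total variation and cost.** By Pinsker's inequality, the output law is within $\mathbb E|x_T-x_T^*|/(2\tau)\le\varepsilon/4$ of $p_f*\gamma_{\tau^2}$. Translating $p_f$ by a vector $a$ has relative entropy at most $\kappa|a|^2/2$. Hence $p_f*\gamma_{\tau^2}$ is within $\tau\sqrt{d\kappa}/2=\varepsilon/4$ of $p_f$.

A Poisson variable of mean $m$ exceeds $2m+2\ell$ with probability at most $e^{-2\ell}\le\varepsilon/8$. Abort if either clock exceeds its threshold. This adds at most $\varepsilon/4$ to the error. Since $\lambda_1s\le C_2\Gamma R^4$, the number of queries is then always at most
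$$
(2\Lambda T+2\ell)+(\lambda_1+1)(4sT+2\ell)\le C\lambda_1\ell+C\Gamma R^6\ell\le C\lambda_1\ell+C\kappa^7(d+\ell)^3\ell .\qquad∎
$$

## References

[ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[AKW12] S. Ahn, A. Korattikara and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.

[BFR19] J. Bierkens, P. Fearnhead and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*, 2019.

[BVD18] A. Bouchard-Côté, S. Vollmer and A. Doucet. The bouncy particle sampler. *Journal of the American Statistical Association*, 2018.

[CBL22] N. Chatterji, P. Bartlett and P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 2022. arXiv:2002.00291.

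[CCBJ18] X. Cheng, N. Chatterji, P. Bartlett and M. Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. *COLT*, 2018.

[CCDR26] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[CDL+23] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[CFG14] T. Chen, E. Fox and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. *ICML*, 2014.

[DK19] A. Dalalyan and A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes and their Applications*, 2019.

[DMM19] A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *Journal of Machine Learning Research*, 2019.

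[FMTT18] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[GK69] I. Gohberg and M. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS, 1969.

[LBP25] M. Lou, G. Bresler and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.

[LC64] L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 1964.

[MRZ23] P. Monmarché, M. Rousset and P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. *Stochastics and Partial Differential Equations: Analysis and Computations*, 2023.

[NP05] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[NY83] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

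[Ope26] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[OW26] W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

[PSW17] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[VW19] S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019. arXiv:1903.08568.

[WT11] M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

[YL52] C. N. Yang and T. D. Lee. Statistical theory of equations of state and phase transitions I. *Physical Review*, 1952.

[ZS26] H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
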